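# Exactly optimal predictor-corrector methods for saddle-point and splitting problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A splitting method calls the gradients and proximal maps of several convex functions in a prescribed order, and combines the answers by extrapolation and correction. We determine exactly what any such combination can achieve. For any number of functions, any mixture of gradient and proximal oracles, and any order of calls, the minimax squared distance to the solution is the reciprocal of the value of an explicit semidefinite program. The upper bound comes from a prediction-correction method with a moving metric. The lower bound holds for all deterministic methods. For a periodic order, a program over one period gives the optimal linear convergence factor. We solve this program for three-function strongly convex-concave saddle-point problems, and determine exactly when the symmetric predictor-corrector order is faster than the one-sided orders. We also obtain the optimal factor of cyclic incremental gradient methods.

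**Key words.** Saddle-point problem, operator splitting, prediction-correction, oracle complexity, symmetry.

**MSC codes.** 90C25, 90C60, 90C22, 65K10

## 1. Introduction

Our starting point is the saddle-point problem

$$\min_x\max_s\ \{f(x)+g(x)+s^TAx-h^*(s)\},\tag{1.1}$$

where $f,g,h$ are convex, $\nabla f$ is $L$-Lipschitz, and the proximal maps of $g$ and $h^*$ are available. For $g=0$, Zhou and Ma [29] proposed the symmetric proximal alternating predictor-corrector method

$$\begin{cases}\tilde x^{k+1}=x^k-r\nabla f(x^k)-rA^Ts^k,\\ \bar x^{k+1}=\tilde x^{k+1}+\theta(\tilde x^{k+1}-x^k),\\ s^{k+1}=\mathrm{Prox}_{\delta h^*}(s^k+\delta A\bar x^{k+1}),\\ x^{k+1}=\bar x^{k+1}-rA^T(s^{k+1}-s^k).\end{cases}\tag{1.2}$$

The case $\theta=0$ is the PAPC method [8, 17]. Using the prediction-correction framework of He and Yuan [12], they prove contraction in a fixed matrix norm when $r\delta\|AA^T\|<1$ and $-1<\theta<1-rL/2$. They observe faster convergence in experiments and attribute it to symmetry.

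Methods for (1.1) differ in two respects. The first is the order of the oracle calls. The Condat–Vũ method [6, 26] and PD3O [28] call each function once per iteration. PDFP [5] calls $g$ in both the predictor and the corrector, which gives the symmetric order $f,g,h,g,f,\dots$. The second is the way the answers are combined: step sizes, extrapolation, momentum and correction. This suggests the following question.

*Given the oracles and their order, what is the best accuracy that any way of combining the answers can guarantee, and does symmetry improve it?*

We answer it for every system of the form

$$c_i^Tv\in\partial\phi_i(b_i^Tv),\qquad i=1,\dots,m.\tag{1.3}$$

Here $v$ is a tuple of unknown vectors, and $b_i^Tv$, $c_i^Tv$ are given linear combinations of them. Each convex function $\phi_i$ is accessed through a proximal oracle or a gradient oracle.

The answer is as follows. Attach a weight $w_i$ to each function and consider the matrix

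$$P-\tfrac12\sum_i w_i(b_ic_i^T+c_ib_i^T),$$

where $P$ defines the norm of the initial error. A proximal call to $\phi_i$ allows $w_i$ to increase as long as this matrix stays positive semidefinite. A gradient call allows an increase subject to one further convex constraint. Theorem 4.3 states that the best final matrix reachable by these moves determines the minimax error, with equality, for every number of calls. Theorem 4.4 gives the corresponding optimal linear factor.

For (1.1), suppose that $f$ is $\mu$-strongly convex, $h^*$ is $\nu$-strongly convex and $\|A\|\le L_A$. Put $\kappa=L/\mu$ and $\chi=L_A^2/(\mu\nu)$. The optimal factor of the symmetric order is

$$\max\left\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{1+\chi}-1}{\sqrt{1+\chi}+1}\right\}.\tag{1.4}$$

A single call to $g$ per iteration suffices to reach (1.4) if and only if $\chi$ is at most an explicit threshold, which is asymptotic to $3\kappa/4$ (Theorem 5.2). For comparison, (1.2) reduces to gradient descent when $A=0$, so its worst-case factor is at least $(\kappa-1)/(\kappa+1)$.

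The closest earlier results concern one function, or one smooth and one proximal function. Drori and Taylor [10, 22] found the exact minimax distance for smooth strongly convex minimization, whose limiting rate is that of the triple momentum method [25]. Upadhyaya et al. [24] added a proximal term, and [13] treats function values for composite problems. Briceño-Arias and Roldán [3] optimize a family of Peaceman–Rachford methods. Accelerated methods for (1.1) and its special cases appear in [7, 14, 16, 21], and finite sums are treated in [27]; there, optimality is understood up to constant or logarithmic factors. Performance estimation [9, 11, 23] and control-theoretic synthesis [1, 15, 18] optimize convergence certificates, but do not by themselves give lower bounds for all methods. To our knowledge, no exact minimax theorem was available for general splitting structures.

We use several known ideas: shrinking localization sets [4], the off-by-one inequality [15], convex interpolation [23], resisting oracles [19] with piecewise affine constructions related to [10], and the lifting of O'Connor and Vandenberghe [20].

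Section 2 sets up the model and the semidefinite program. Section 3 gives the method and its contractive property. Section 4 proves optimality, Section 5 contains the applications, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Convex functions are proper and lower semicontinuous on $\mathcal X=\mathbb R^n$. For $v=(v_1,\dots,v_q)\in\mathcal X^q$, $b\in\mathbb R^q$, $x\in\mathcal X$ and a symmetric $q\times q$ matrix $H$, write

$$b^Tv=\sum_j b_jv_j,\qquad b\otimes x=(b_1x,\dots,b_qx),\qquad \|v\|_H^2=\sum_{j,l}H_{jl}\langle v_j,v_l\rangle.$$

Inequalities between weight vectors are componentwise, and $e_i$ is the $i$th unit vector.

### 2.2. Some lemmas

**Lemma 2.1** ([2]). *A function $\psi$ is convex with $1$-Lipschitz gradient if and only if $\psi(x)=\min_y\{\phi(y)+\frac12\|x-y\|^2\}$ for a convex $\phi$. In that case, with $y=\mathrm{Prox}_\phi(x)$ and $z=x-y$, we have $\nabla\psi(x)=z$ and $\psi(x)=\phi(y)+\frac12\|z\|^2$.*

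After scaling, a gradient oracle is therefore a proximal oracle whose step is fixed at $1$.

A *record* is a tuple $(y,z,\eta,\eta^*)\in\mathcal X^2\times\mathbb R^2$ with $\eta+\eta^*=\langle y,z\rangle$. It *belongs to* $\phi$ if $\phi(y)=\eta$ and $z\in\partial\phi(y)$.

**Lemma 2.2** (see [23]). *Finitely many records belong to a common convex function if and only if*

$$\eta_j+\eta_l^*\ge\langle y_j,z_l\rangle\quad\text{for all }j,l.\tag{2.1}$$

*Proof.* Necessity is the Fenchel–Young inequality. For sufficiency, take $\phi=\max_l\{\langle z_l,\cdot\rangle-\eta_l^*\}$. ∎

We call such records *consistent*. Consistency is invariant under the exchange $(y,\eta)\leftrightarrow(z,\eta^*)$.

### 2.3. The oracle model

Fix nonzero vectors $b_i,c_i\in\mathbb R^q$, $i=1,\dots,m$, and consider (1.3). Each index is of *proximal* or *gradient* type. A call to oracle $i$ submits $x\in\mathcal X$ and $\gamma>0$, and receives

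$$y=\mathrm{Prox}_{\gamma\phi_i}(x),\qquad z=(x-y)/\gamma,\qquad \phi_i(y).$$

For gradient type, only $\gamma=1$ is allowed. Section 5 shows how to write (1.1) in this form.

An *order* is a sequence $\sigma=(i_1,\dots,i_N)$. A *method* with this order makes its $k$th call to oracle $i_k$ and finally outputs $\hat v\in\mathcal X^q$. Its queries, steps and output are arbitrary deterministic functions of the preceding answers.

Fix $q\times q$ matrices $P\succ0$ and $E\succeq0$. An *instance* consists of convex functions $\phi_i$ and a solution $v^*$ of (1.3) with $\|v^*\|_P\le1$. The minimax error is

$$\varepsilon(\sigma)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \|\hat v-v^*\|_E^2.\tag{2.2}$$

When $Ev^*$ is the same for all solutions, this is the usual worst-case squared error. Upper bounds below hold in every dimension. For lower bounds we assume $n\ge N+(N+2)q$.

### 2.4. Admissible weights

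Put $S(w)=-\frac12\sum_iw_i(b_ic_i^T+c_ib_i^T)$. A *path* for $\sigma$ consists of $w^0\ge0$ and

$$w^k=w^{k-1}+a_ke_{i_k},\qquad a_k\ge0,\tag{2.3}$$

together with, for each gradient call, two numbers satisfying

$$0\le\alpha_k,\beta_k\le w^k_{i_k},\qquad \alpha_k\beta_k\ge a_k^2.\tag{2.4}$$

Let $H_k=P+S(w^k)$. With $b=b_{i_k}$ and $c=c_{i_k}$, let

$$R_k=\begin{cases}0&\text{for a proximal call},\\ \frac14\big(\alpha_kbb^T+a_k(bc^T+cb^T)+\beta_kcc^T\big)&\text{for a gradient call}.\end{cases}$$

The path is *$P$-admissible* if

$$H_{k-1}\succeq R_k\quad(1\le k\le N),\qquad H_N\succeq0.\tag{2.5}$$

We also use this definition with $P=0$. By (2.4), $R_k\succeq0$, so all $H_k\succeq0$. At a gradient call, $H_{k-1}\succeq R_k$ already implies $H_k\succeq0$, because passing to $H_k$ changes the sign of $a_k$ in $R_k$.

The conditions define a convex cone jointly in $P$ and the path. In particular,

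$$\tau(\sigma)=\sup\{\tau\ge0:\ \text{some $P$-admissible path with $w^0=0$ has }H_N\succeq\tau E\}\tag{2.6}$$

is the value of a semidefinite program with at most three variables per call, in addition to $\tau$. Since $P\succ0$, we have $\tau(\sigma)\in(0,\infty]$.

## 3. A prediction-correction method

### 3.1. The scheme

Take an admissible path with all $H_k\succ0$. The method stores $v^k\in\mathcal X^q$ and, for each gradient oracle, two vectors $\hat y_i,\hat z_i$. If $w_i^0=0$, these start at zero. Otherwise they start as the answer to a preliminary query at $(b_i+c_i)^Tv^0$.

At step $k$, abbreviate $i=i_k$, $b=b_i$, $c=c_i$ and $a=a_k$. If $a=0$, nothing is updated. Otherwise put

$$\gamma=\begin{cases}\big(b^TH_{k-1}^{-1}b\,/\,c^TH_{k-1}^{-1}c\big)^{1/2}&\text{(proximal call)},\\ (\beta_k/\alpha_k)^{1/2}&\text{(gradient call)},\end{cases}\qquad \tilde x=(b+\gamma c)^Tv^{k-1}.\tag{3.1}$$

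**Prediction.** At a proximal call, let $(\bar y,\bar z)$ be the answer to $(\tilde x,\gamma)$. At a gradient call, put $\theta=(\gamma-1)_+$ and $\theta'=(1/\gamma-1)_+$. Obtain the answer $(y,z)$ at the point

$$x=\frac{\tilde x+\theta\hat y_i+\gamma\theta'\hat z_i}{1+\theta},$$

and extrapolate:

$$\bar y=y+\theta(y-\hat y_i),\qquad \bar z=z+\theta'(z-\hat z_i).\tag{3.2}$$

Then update

$$\hat y_i\leftarrow\hat y_i+\frac a{w_i^k}(\bar y-\hat y_i),\qquad \hat z_i\leftarrow\hat z_i+\frac a{w_i^k}(\bar z-\hat z_i).\tag{3.3}$$

Since $\gamma(1+\theta')=1+\theta$, both types of call give $\bar y+\gamma\bar z=\tilde x$.

**Correction.** Set

$$v^k=v^{k-1}-\frac a2\,\big[H_k^{-1}(b-\gamma c)\big]\otimes(\bar z-c^Tv^{k-1}).\tag{3.4}$$

Only $q\times q$ matrices are inverted, and all coefficients can be computed in advance.

### 3.2. Contractive properties

**Lemma 3.1.** *If $a>0$, then*

$$H_k\succeq\frac a{4\gamma}(b-\gamma c)(b-\gamma c)^T.\tag{3.5}$$

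*At a gradient call, $a(1+\theta)\le w_i^k$ and $a(1+\theta')\le w_i^k$.*

*Proof.* Put $d=b+\gamma c$. Inequality (3.5) is equivalent to $H_{k-1}\succeq\frac a{4\gamma}dd^T$.

At a gradient call, (2.4) gives $a/\gamma\le\alpha_k\le w_i^k$ and $a\gamma\le\beta_k\le w_i^k$. Hence $R_k\succeq\frac a{4\gamma}dd^T$, and all the claims follow.

At a proximal call, put $u=H_{k-1}^{-1}d$. The choice of $\gamma$ gives $b^Tu=\gamma c^Tu=\frac12d^Tu$. Therefore

$$0\le u^TH_ku=d^Tu-\frac a{4\gamma}(d^Tu)^2.$$

It follows that $\frac a{4\gamma}d^TH_{k-1}^{-1}d\le1$, as required. ∎

Fix a solution $v^*$, and put $y_i^*=b_i^Tv^*$ and $z_i^*=c_i^Tv^*$. Define the nonnegative convex functions

$$F_i(y)=\phi_i(y)-\phi_i(y_i^*)-\langle z_i^*,y-y_i^*\rangle,\qquad G_i(z)=\phi_i^*(z)-\phi_i^*(z_i^*)-\langle y_i^*,z-z_i^*\rangle.$$

The Fenchel–Young inequality reads

$$F_i(y)+G_i(z)\ge\langle y-y_i^*,z-z_i^*\rangle,\tag{3.6}$$

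with equality when $z\in\partial\phi_i(y)$.

**Theorem 3.2.** *With the stored vectors taken after step $k$, the quantity*

$$V_k=\|v^k-v^*\|_{H_k}^2+\sum_{i\text{ of gradient type}}w_i^k\big(F_i(\hat y_i)+G_i(\hat z_i)\big)$$

*is finite and nonincreasing in $k$. Terms with zero weight are omitted.*

*Proof.* The initialization makes $V_0$ finite. Let $a>0$, and put $e=v^*-v^{k-1}$, $r=\bar z-c^Tv^{k-1}$ and $d=b-\gamma c$. Then $y_i^*-\bar y=b^Te+\gamma r$ and $z_i^*-\bar z=c^Te-r$. With $J=\langle\bar y-y_i^*,\bar z-z_i^*\rangle$, we obtain

$$\begin{aligned}\|e\|_{H_{k-1}}^2-aJ&=\|e\|_{H_k}^2+a\langle r,d^Te\rangle+a\gamma\|r\|^2\\&=\|v^*-v^k\|_{H_k}^2+\Big(a\gamma-\frac{a^2}4d^TH_k^{-1}d\Big)\|r\|^2\\&\ge\|v^*-v^k\|_{H_k}^2,\end{aligned}\tag{3.7}$$

where the last step uses (3.5). At a proximal call $J\ge0$, and we are done.

At a gradient call, at least one of $\theta,\theta'$ vanishes. Expand (3.2) and apply (3.6), with equality for the pair $(y,z)$. This gives

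$$J\ge(1+\theta)F_i(y)-\theta F_i(\hat y_i)+(1+\theta')G_i(z)-\theta'G_i(\hat z_i),$$

where $\hat y_i,\hat z_i$ are the old stored vectors. By Lemma 3.1, the new vector $\hat y_i^+$ is a convex combination of $\hat y_i$ and $y$, with weight $a(1+\theta)/w_i^k$ on $y$. Thus

$$w_i^kF_i(\hat y_i^+)-w_i^{k-1}F_i(\hat y_i)\le a(1+\theta)F_i(y)-a\theta F_i(\hat y_i).$$

The same holds for $G_i$ with $\theta'$. (If $w_i^{k-1}=0$, then $\theta=\theta'=0$ and the old vectors do not appear.) Combining these inequalities with (3.7) gives $V_k\le V_{k-1}$. ∎

## 4. Exact optimality

### 4.1. Consequences of duality

The multipliers of (2.6) describe a solution split into orthogonal layers. A resisting oracle will reveal one layer per call.

**Lemma 4.1.** *Suppose $\tau(\sigma)<\infty$. There are mutually orthogonal $q$-dimensional subspaces $\mathcal L_1,\dots,\mathcal L_{N+1}$ and tuples $u^k\in\mathcal L_k^q$ such that $v^*=\sum_ku^k$ satisfies*

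$$\|v^*\|_P\le1,\qquad\|u^{N+1}\|_E^2\ge1/\tau(\sigma).\tag{4.1}$$

*Moreover, put*

$$Y_k=b_{i_k}^Tu^k,\qquad Z_k=c_{i_k}^Tu^k,\qquad T_k=\sum_{t>k}\langle b_{i_k}^Tu^t,c_{i_k}^Tu^t\rangle.$$

*Then every path with $w^0=0$, admissible or not, satisfies $\sum_{k=1}^NC_k\ge0$. Here $C_k=a_kT_k$ at a proximal call, and at a gradient call*

$$C_k=a_kT_k+\tfrac14\big(\alpha_k\|Y_k\|^2+2a_k\langle Y_k,Z_k\rangle+\beta_k\|Z_k\|^2\big).$$

*Proof.* Regard (2.6) as a maximization over the convex cone defined by (2.3), (2.4), $w^0=0$ and $\tau\ge0$. The remaining constraints are $H_{k-1}\succeq R_k$ and $H_N\succeq\tau E$. They hold strictly at the origin, because $P\succ0$. Slater's theorem gives matrices $X_k\succeq0$ such that, throughout the cone,

$$\tau+\sum_{k=1}^N\mathrm{tr}\,X_k(H_{k-1}-R_k)+\mathrm{tr}\,X_{N+1}(H_N-\tau E)\le\tau(\sigma).$$

At the origin this says $\sum_k\mathrm{tr}\,X_kP\le\tau(\sigma)$. The linear part of the left side must be nonpositive on the cone. Varying $\tau$ alone gives $\mathrm{tr}\,X_{N+1}E\ge1$.

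Choose $u^k$ with Gram matrix $X_k/\tau(\sigma)$. Then (4.1) holds, and the linear part in the path variables equals $-\tau(\sigma)\sum_kC_k$. ∎

**Lemma 4.2.** *Each call can be labelled primal or dual and assigned $\zeta_k\in\mathcal L_k$ and $\lambda_k\ge0$ so that the following holds. At a primal call,*

$$\lambda_k=\langle\zeta_k,\zeta_k-Z_k\rangle,\qquad T_k+\langle\zeta_k,Y_k\rangle\ge\sum_{t\ge k,\ i_t=i_k}\lambda_t.\tag{4.2}$$

*At a dual call, the same holds with $Y_k$ and $Z_k$ exchanged. Proximal calls are primal and have $\zeta_k=0$, $\lambda_k=0$.*

*Proof.* We treat one oracle at a time, setting the path variables of the others to zero. For a proximal oracle, Lemma 4.1 gives $T_k\ge0$, which suffices.

For a gradient oracle, renumber its calls $1,\dots,M$. For $0\le j\le M$, let $-\Lambda_j$ be the infimum of $\sum_{l>j}C_l$ subject to (2.3) and (2.4), given that the oracle's weight after call $j$ is $1$. Choosing zero variables at a call shows that

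$$\infty\ge\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_M=0.$$

Now fix $j\ge1$. Take zero variables before call $j$, and $a_j=\alpha_j=\beta_j=1$. Lemma 4.1 gives

$$T_j+\tfrac14\|Y_j+Z_j\|^2\ge\Lambda_j.\tag{4.3}$$

In particular $\Lambda_j$ is finite. Next, for $0<a<1$, start from weight $1-a$ and take $(a_j,\alpha_j,\beta_j)=(a,a^2,1)$. By homogeneity,

$$aT_j+\tfrac14\|aY_j+Z_j\|^2-\Lambda_j\ge-(1-a)\Lambda_{j-1}.\tag{4.4}$$

Suppose $\|Y_j\|\ge\|Z_j\|$, and label the call primal. Put

$$Q=\big(\|Z_j\|^2+4(\Lambda_{j-1}-\Lambda_j)\big)^{1/2}\in[0,\infty].$$

Let $t=1$ if $Q\ge\|Y_j\|$, and $t=Q/\|Y_j\|$ otherwise. Define

$$\zeta_j=\tfrac12(tY_j+Z_j),\qquad\lambda_j=\langle\zeta_j,\zeta_j-Z_j\rangle=\tfrac14\big(t^2\|Y_j\|^2-\|Z_j\|^2\big).$$

Then $0\le\lambda_j\le\Lambda_{j-1}-\Lambda_j$. We claim that

$$T_j+\langle\zeta_j,Y_j\rangle\ge\lambda_j+\Lambda_j.\tag{4.5}$$

For $t=1$ this is (4.3). For $t<1$ we have $\lambda_j+\Lambda_j=\Lambda_{j-1}$, and (4.4) becomes

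$$T_j-\Lambda_{j-1}+\tfrac12\langle Y_j,Z_j\rangle+\frac{a^2+t^2}{4a}\|Y_j\|^2\ge0.$$

Letting $a\downarrow t$ proves (4.5).

If $\|Y_j\|<\|Z_j\|$, label the call dual and exchange the roles of $Y_j,Z_j$ and of $\alpha_j,\beta_j$. Finally, $\sum_{l>j}\lambda_l\le\Lambda_j$ by telescoping, so (4.5) implies (4.2). ∎

### 4.2. The minimax theorem

**Theorem 4.3.** *For every system (1.3), every assignment of oracle types, every order $\sigma$, and all $P\succ0$, $E\succeq0$,*

$$\boxed{\ \varepsilon(\sigma)=1/\tau(\sigma).\ }$$

*The methods of Section 3 approach this value arbitrarily closely.*

*Proof.* **Upper bound.** Take a path feasible in (2.6) with $\tau>0$, and multiply it by $1-\epsilon$. The new path is $P$-admissible, with $H_k\succeq\epsilon P$ and $H_N\succeq(1-\epsilon)\tau E$. Run the method from $v^0=0$. Theorem 3.2 gives

$$(1-\epsilon)\tau\|v^N-v^*\|_E^2\le V_0\le1.$$

**Lower bound.** Assume $\tau(\sigma)<\infty$ and fix any method. Lemmas 4.1 and 4.2 involve only inner products, so the layers can be placed in $\mathcal X$ one at a time.

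After the $k$th query $x_k$ is submitted, place $\mathcal L_k$ orthogonally to $x_1,\dots,x_k$ and to the earlier layers. Let $\mathcal K_k$ be the span of these queries and $\mathcal L_1,\dots,\mathcal L_k$. The $k$th answer will lie in $\mathcal K_k$. Inner products between vectors of $\mathcal K_k$ and components of $v^*$ do not depend on where later layers are placed.

For oracle $i$, put $y^*=b_i^Tv^*$, $z^*=c_i^Tv^*$ and $o=\frac12\langle y^*,z^*\rangle$. At any time, let $\Lambda^{\mathrm p}$ and $\Lambda^{\mathrm d}$ be the sums of $\lambda_t$ over its remaining primal and dual calls. We maintain the following invariant: the records issued by this oracle are consistent, and each satisfies

$$\eta+o-\langle y,z^*\rangle\ge\Lambda^{\mathrm p},\qquad \eta^*+o-\langle y^*,z\rangle\ge\Lambda^{\mathrm d}.\tag{4.6}$$

Consider a primal call $k$ to this oracle, with step $\gamma$. Let $\Lambda^{\mathrm p},\Lambda^{\mathrm d}$ denote the sums *after* the call. The old records thus satisfy (4.6) with $\Lambda^{\mathrm p}+\lambda_k$ in place of $\Lambda^{\mathrm p}$. Define

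$$z_0=\sum_{t\le k}c_i^Tu^t-\zeta_k,\qquad l(y)=\langle z_0,y\rangle-o+\Lambda^{\mathrm p}+\lambda_k.$$

For $y\in\mathcal K_k$,

$$l(y)+o-\langle y,z^*\rangle=\Lambda^{\mathrm p}+\lambda_k-\langle\zeta_k,y\rangle.\tag{4.7}$$

By (4.2),

$$l(y^*)=o-T_k-\langle\zeta_k,Y_k\rangle+\Lambda^{\mathrm p}+\lambda_k\le o-\Lambda^{\mathrm d}.\tag{4.8}$$

Let $\psi$ be the maximum of $l$ and the functions $\langle z_j,\cdot\rangle-\eta_j^*$ of the old records. Answer with

$$y=\mathrm{Prox}_{\gamma\psi}(x_k),\qquad z=(x_k-y)/\gamma,\qquad\eta=\psi(y).$$

We check the invariant in three steps.

1. Each old $y_j$ is orthogonal to $\mathcal L_k$. By (4.7) and the invariant, $l(y_j)\le\eta_j$. Hence all old records belong to $\psi$. So does the new one, and consistency is preserved.

2. The subgradient $z$ is a convex combination of $z_0$ and the old $z_j$. Let $\vartheta\in[0,1]$ be the weight of $z_0$. Then $y,z\in\mathcal K_k$, and the component of $y$ in $\mathcal L_k$ is $\gamma\vartheta(\zeta_k-Z_k)$. Thus $\langle\zeta_k,y\rangle=\gamma\vartheta\lambda_k\le\lambda_k$, because either $\gamma=1$ or $\lambda_k=0$. Since $\eta\ge l(y)$, (4.7) gives the first inequality in (4.6).

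3. By (4.8) and the invariant, $\psi(y^*)\le o-\Lambda^{\mathrm d}$. Since $\langle z,y^*\rangle-\eta^*\le\psi(y^*)$, the second inequality in (4.6) follows.

A dual call is a gradient call, so its answer must satisfy $y+z=x_k$. This requirement and the invariant are symmetric under the exchange

$$(y,\eta,b_i,\Lambda^{\mathrm p})\leftrightarrow(z,\eta^*,c_i,\Lambda^{\mathrm d}).$$

The same construction, with these roles exchanged, therefore handles dual calls.

After the method outputs $\hat v$, place $\mathcal L_{N+1}$ orthogonally to $\mathcal K_N$ and to the components of $\hat v$. The assumption on $n$ leaves room for all the layers.

By (4.6), the records of oracle $i$ remain consistent when $(y^*,z^*,o,o)$ is added. Lemma 2.2 gives a convex $\phi_i$ to which they all belong. These functions reproduce every answer, and $v^*$ solves (1.3). On this instance, (4.1) gives

$$\|\hat v-v^*\|_E^2\ge\|u^{N+1}\|_E^2\ge1/\tau(\sigma).\qquad∎$$

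As a check, consider one $\mu$-strongly convex, $1$-smooth function. Here $q=1$, $b=1/(1-\mu)$ and $c=-\mu/(1-\mu)$. Take $P=E=(1-\mu)^{-2}$, $\beta_k=w^k$, $\alpha_k=a_k^2/w^k$ and $H_{k-1}=R_k$. This gives

$$\big((1-\mu)w^k-w^{k-1}\big)^2=4w^k(1+\mu w^{k-1})$$

and the error $1/(1+\mu w^N)$, which are the recursion and the exact value of [10, 22].

### 4.3. Convergence rate

Let $\pi$ be an order of length $K$ containing every index, and let $\pi^N$ be its $N$-fold repetition. Call a path for $\pi$ *$\rho$-balanced* if it is $0$-admissible and

$$w^0>0,\qquad w^K=\rho^{-2}w^0.$$

Such a path extends indefinitely by scaling. Let $\rho(\pi)$ be the infimum of those $\rho\in(0,1]$ for which one exists.

**Theorem 4.4.** *Suppose $q\ge m$ and $S(\bar w)\succ0$ for some $\bar w>0$. Then, for all $P,E\succ0$,*

$$\lim_{N\to\infty}\varepsilon(\pi^N)^{1/(2N)}=\rho(\pi).$$

*For each $\rho\in(\rho(\pi),1)$ there is a $\rho$-balanced path with all $S(w^k)\succ0$. The associated method has $K$-periodic coefficients and satisfies $\|v^{NK}-v^*\|\le C\rho^N\|v^0-v^*\|$, with $C$ independent of the instance.*

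*Proof.* By equivalence of norms, we may take $P=E=S(\bar w)$.

Suppose $1<\lambda^N<\tau(\pi^N)$. Choose a path in (2.6) with $\tau>\lambda^N$, and add $\bar w$ to all its weights. This gives a $0$-admissible path $\tilde w^k$ starting at $\bar w$. The vector $r=\lambda^{-N}\tilde w^{NK}-\bar w$ satisfies $S(r)\succ0$.

It also satisfies $r>0$. Indeed, for each $i$ choose a nonzero $u\in\mathbb R^q$ with $c_j^Tu=0$ for all $j\ne i$. Then $u^TS(r)u=(r_i/\bar w_i)\,u^TS(\bar w)u$, so $r_i>0$.

Now define

$$\hat w^k=\sum_{j=0}^{N-1}\lambda^{-j}\tilde w^{jK+k}+\frac\lambda{\lambda-1}\,r,\qquad0\le k\le K.\tag{4.9}$$

This is a sum of $0$-admissible paths. It has $S(\hat w^k)\succ0$ and $\hat w^K=\lambda\hat w^0$. Hence $\rho(\pi)\le\lambda^{-1/2}$, and it follows that $\tau(\pi^N)\le\rho(\pi)^{-2N}$.

Conversely, take a $\rho$-balanced path with $\rho<1$. The matrix $\bar S=\frac1{K+1}\sum_{k=0}^KS(w^k)$ is positive definite. To see this, suppose $u^TS(w^k)u=0$ for every $k$. Each weight increases during the period, so $(b_i^Tu)(c_i^Tu)=0$ for every $i$. Then $u^TS(\bar w)u=0$, and $u=0$.

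For small $\epsilon>0$, a $P$-admissible path goes from $0$ to $\epsilon w^0$ in one period: use only the first call to each oracle, with $\alpha_k=\beta_k=a_k$. Continue along $\epsilon w^k$ for $N-2$ periods. In the last period, follow it for $k$ steps and then keep the weights constant. The average of these paths over $k=0,\dots,K$ has final matrix

$$P+\epsilon\rho^{-2(N-2)}\bar S.$$

Thus $\tau(\pi^N)\ge c\rho^{-2N}$ for some $c>0$. For $\rho=1$ this bound is trivial. Theorem 4.3 now gives the limit.

If $\rho(\pi)<\rho<1$, then $\tau(\pi^N)>\rho^{-2N}$ for large $N$, and (4.9) supplies the required path. The coefficients in (3.1)–(3.4) are invariant under scaling of the path, so they are periodic. The preliminary queries give

$$F_i(\hat y_i)+G_i(\hat z_i)=\langle\hat y_i-y_i^*,\hat z_i-z_i^*\rangle\le\tfrac14\|(b_i+c_i)^T(v^0-v^*)\|^2.$$

The error bound follows from Theorem 3.2. ∎

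## 5. Applications

### 5.1. A scalar form of the constraints

Both applications lead to the quadratic form

$$\mathcal Q=w_0\,x\Big(x+\sum_j\xi_j\Big)-\sum_jw_j\,\xi_j\Big(x-\frac{\xi_j}{\ell_j}\Big),\tag{5.1}$$

with positive $w_0,w_j,\ell_j$. A gradient term $j$ has the pair $(y,z)=(x-\xi_j/\ell_j,\ \xi_j/\ell_j)$, and its weight in the sense of Section 2 is $\ell_jw_j$. Put

$$\omega(t)=\frac{(1-t)^2}{4t}.$$

**Lemma 5.1.** *The form $\mathcal Q$ is positive semidefinite if and only if $\sum_j\ell_j\omega(w_j/w_0)\le1$. For $0<\rho<1$, a gradient call raising $w_i/w_0$ from $\rho t$ to $t/\rho$ can satisfy $\mathcal Q\succeq R_k$ if and only if*

$$\ell_i\Omega_\rho(t)+\sum_{j\ne i}\ell_j\omega(w_j/w_0)\le1.$$

*Here $\Omega_\rho(t)$ is a positive, strictly increasing function of $t+1/t$, and*

$$\Omega_\rho(t)=\frac{t+1/t-3\rho+\rho^3}{\rho(4-\rho^2)}\quad(\rho\le t\le1/\rho),\qquad\Omega_\rho(1)=\frac{(1-\rho)^2}{\rho(2-\rho)}.\tag{5.2}$$

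*Proof.* Scale so that $w_0=1$. Minimizing over $\xi_j$ contributes $-\ell_j\omega(w_j)x^2$, which proves the first claim.

For the second, put $w=\rho t$, $w'=t/\rho$ and $a=w'-w$. Write $\alpha_k=\ell_i\alpha$ and $\beta_k=\ell_i\beta$. By decreasing them we may assume $\alpha\beta=a^2$. With $z=\xi_i/\ell_i$, term $i$ contributes to $\mathcal Q-R_k$ the amount

$$\ell_i\Big[(1-w)xz+wz^2-\tfrac14\big(\alpha(x-z)^2+2a(x-z)z+\beta z^2\big)\Big].$$

The coefficient of $z^2$ in the bracket is $\frac14(2w+2w'-\alpha-\beta)>0$. The minimum of the bracket over $z$ is

$$-\frac{(1-w)(1-w')+\alpha}{2(w+w')-\alpha-\beta}\,x^2.$$

Substituting $\alpha=tu$ and $\Delta=1/\rho-\rho$, we obtain the stated condition with

$$\Omega_\rho(t)=\min_{\rho\Delta^2\le u\le1/\rho}\ \frac{t+1/t-\rho-1/\rho+u}{2(\rho+1/\rho)-u-\Delta^2/u}.$$

This is strictly increasing in $t+1/t$.

At $u=\rho\Delta^2$ the fraction equals the first expression in (5.2); call it $M$. For $\rho\le t\le1/\rho$,

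$$0<M\le\frac{(1-\rho^2)^2}{\rho^2(4-\rho^2)}.$$

The numerator minus $M$ times the denominator is convex in $u$ and vanishes at $u=\rho\Delta^2$. Its derivative there is $1-M\rho^2(2-\rho^2)/(1-\rho^2)^2>0$. Hence the minimum is $M$. ∎

### 5.2. Symmetric and one-sided orders for saddle-point problems

Consider (1.1) with $\kappa>1$ and $0<\chi<\infty$. By scaling, take $\mu=L_A=1$, so that $\nu=1/\chi$. Put $\ell=\kappa-1$ and $v=(x,\xi,s)$, where $\xi=\nabla f(x)-x$ at the solution.

A call to $h$ consists of one proximal evaluation of $h^*$, one product with $A$ and one with $A^T$. The *optimal factor* of an order is the infimum of those $\rho$ for which deterministic methods can guarantee error $C\rho^N\|v^*\|$ after $N$ periods, uniformly over the class. Measuring the error only in $(x,s)$ gives the same factor, since one more gradient call recovers $\xi$. Put

$$\rho_f=1-\frac1{\sqrt\kappa},\qquad\rho_h=\frac{\sqrt{1+\chi}-1}{\sqrt{1+\chi}+1}.$$

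**Theorem 5.2.**

*(a) The optimal factor of the symmetric order $(f,g,h,g)$ is $\rho_{\rm sym}=\max\{\rho_f,\rho_h\}$. No order with one call to $f$ and one to $h$ per period does better, however often it calls $g$.*

*(b) All orders that call each of $f,g,h$ once per period have the same optimal factor $\rho_{\rm one}$. It is the least $\rho\in(0,1)$ for which some $t\in[\rho,1]$ and $r\in[\rho^2,1]$ satisfy*

$$\ell\,\Omega_\rho(t)+\chi\,\omega(r)\le1,\qquad\ell\,\omega(t/\rho)+\chi\,\omega(r/\rho^2)\le1.\tag{5.3}$$

*(c) We have $\rho_{\rm sym}<\rho_{\rm one}$ if and only if*

$$\chi>\kappa\,\frac{\rho_f^2(2+\rho_f)}{(1+\rho_f)^2}.\tag{5.4}$$

*Proof.* **The case $A=I$.** The optimality conditions have the form (1.3), with the following data.

| Function | $b_i^Tv$ | $c_i^Tv$ | Oracle |
|---|---|---|---|
| $(f-\frac12\lVert\cdot\rVert^2)/\ell$, through Lemma 2.1 | $x-\xi/\ell$ | $\xi/\ell$ | gradient |
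| $g$ | $x$ | $-x-\xi-s$ | proximal |
| $h^*-\frac1{2\chi}\lVert\cdot\rVert^2$ | $s$ | $x-s/\chi$ | proximal |

For the weights $(\ell w_f,w_g,w_h)$, the form $S$ is (5.1) with $w_0=w_g$, $(\xi_1,\xi_2)=(\xi,s)$ and $(\ell_1,\ell_2)=(\ell,\chi)$. It is positive definite when $w_f=w_g=w_h$, so Theorem 4.4 applies.

A proximal step $\delta$ for $h^*$ is equivalent to a call to the third oracle with $1/\gamma=1/\delta+1/\chi$. The lower bound therefore applies to (1.1). For the upper bound, we must check that the periodic method uses $\gamma<\chi$ at these calls. Let $H=S(w)\succ0$ and $u=H^{-1}e_1$. The third row of $Hu=e_1$ gives $2u_3/\chi=(1-w_g/w_h)u_1$. Hence

$$c_3^TH^{-1}c_3-\chi^{-2}b_3^TH^{-1}b_3=u_1-2u_3/\chi=(w_g/w_h)u_1>0,$$

and (3.1) gives $\gamma<\chi$.

**General $A$.** Only the upper bound needs an argument. Following [20], put $B=[A,\ (I-AA^T)^{1/2}]$, so that $BB^T=I$. The functions

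$$\tilde f(x,x')=f(x)+\tfrac12\|x'\|^2,\qquad\tilde g(x,x')=g(x)+\iota_{\{0\}}(x'),\qquad\tilde h=h\circ B$$

define a problem of the same class with identity coupling. Here $\iota$ denotes an indicator function. The solution is $((x^*,0),(\xi^*,0),B^Ts^*)$, and

$$\mathrm{Prox}_{\delta\tilde h^*}(X)=B^T\mathrm{Prox}_{\delta h^*}(BX).$$

Run the method on this problem from zero, storing every vector in the form $(x,0)+B^Ts$ together with $A^Ts$. The gradient of $\tilde f-\frac12\|\cdot\|^2$ and the proximal map of $\tilde g$ use only the first block $x+A^Ts$, and return vectors with zero second block. A call to $\tilde h$ needs $BX=Ax+s$ and one product with $A^T$. The square root is never formed. At the end, take the first blocks of the first two estimates and apply $B$ to the third. This does not increase the error. The optimal factor is therefore $\rho(\pi)$.

**Part (a).** By (5.2), $\ell\Omega_\rho(1)\le1$ is equivalent to $\rho\ge\rho_f$. Similarly, $\chi\omega(\rho)\le1$ is equivalent to $\rho\ge\rho_h$.

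In a $\rho$-balanced path, the single call to $f$ multiplies $w_f$ by $\rho^{-2}$, so Lemma 5.1 forces $\rho\ge\rho_f$. The single call to $h$ multiplies $w_h/w_g$ by $\rho^{-2}$. This ratio lies outside $(\rho,1/\rho)$ either before or after the call, which forces $\rho\ge\rho_h$.

Conversely, for $\rho=\rho_{\rm sym}$ let $(w_f,w_g,w_h)$ follow

$$(\rho,1,1)\xrightarrow{f}(\rho^{-1},1,1)\xrightarrow{g}(\rho^{-1},\rho^{-1},1)\xrightarrow{h}(\rho^{-1},\rho^{-1},\rho^{-2})\xrightarrow{g}(\rho^{-1},\rho^{-2},\rho^{-2}).$$

During the call to $f$ we have $w_h=w_g$, and during the call to $h$ we have $w_f=w_g$. Lemma 5.1 therefore reduces admissibility to $\ell\Omega_\rho(1)\le1$ and $\chi\omega(\rho)\le1$, both of which hold.

**Part (b).** Rotating the period does not change $\rho(\pi)$, so assume that $g$ is called last and that $w_g=1$ initially. For the order $(f,h,g)$, let $w_f$ go from $\rho t$ to $t/\rho$, and $w_h$ from $r$ to $r/\rho^2$. Lemma 5.1 gives exactly (5.3). For $(h,f,g)$, let $w_h$ go from $\rho^2/r$ to $1/r$, and $w_f$ from $\rho/t$ to $1/(\rho t)$. This gives (5.3) again.

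Projecting $t$ onto $[\rho,1]$ and $r$ onto $[\rho^2,1]$ increases neither left side. The system is feasible for $\rho$ near $1$ and requires $\rho\ge\rho_f>0$. The infimum is therefore attained, by compactness.

**Part (c).** System (5.3) is infeasible at $\rho=\rho_h$. Indeed, both $r$ and $r/\rho^2$ would have to lie in $[\rho,1/\rho]$. Then $r=\rho$, and the first inequality fails because $\Omega_\rho>0$.

Consequently, $\rho_{\rm one}=\rho_{\rm sym}$ if and only if (5.3) is feasible at $\rho=\rho_f$. There the first inequality forces $t=r=1$, and the second becomes

$$\frac{2-\rho_f}4+\frac{\chi(1+\rho_f)^2}{4\kappa\rho_f^2}\le1.$$

This is the negation of (5.4). ∎

The path in part (a) explains the role of symmetry. The predictor aligns the weight of $g$ with that of $f$, and the corrector aligns it with that of $h$. Each of the two other calls can then use all of the available strong convexity.

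To see the size of the gain, take $\chi=4\kappa\to\infty$ and expand (5.3) with $t=\rho^\alpha$, $r=\rho^\beta$. This gives $\log(1/\rho_{\rm one})\sim(C\kappa)^{-1/2}$, where

$$C=\min_{0\le\alpha\le1,\ 0\le\beta\le2}\max\Big\{1+\frac{\alpha^2}3+\beta^2,\ \frac{(1-\alpha)^2}4+(2-\beta)^2\Big\}\approx1.63.$$

Since $\log(1/\rho_{\rm sym})\sim\kappa^{-1/2}$, the best one-sided method needs about 28% more gradients and matrix products.

If $h$ is nonsmooth ($\nu=0$), the restriction on $\gamma$ disappears. The same lifting then shows that Theorem 4.3 gives the exact finite-horizon error of (1.1) for diagonal $P$ and $E$.

### 5.3. Cyclic incremental gradient methods

Consider minimizing $\frac\mu2\|x\|^2+\sum_{j=1}^mf_j(x)$, where each $f_j$ is convex with $L$-Lipschitz gradient. Scale so that $\mu=1$, and take the unknown $v=(\xi_1,\dots,\xi_m)$ with $\xi_j=\nabla f_j(x)$ and $x=-\sum_j\xi_j$.

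**Theorem 5.3.** *The optimal factor per pass for the order $\nabla f_1,\dots,\nabla f_m$ is the unique root in $(0,1)$ of*

$$\frac{(1-\rho)^2}{\rho(2-\rho)}+\sum_{j=1}^{m-1}\omega(\rho^{1-2j/m})=\frac\mu L.\tag{5.5}$$

*Proof.* The form $S$ is the restriction of (5.1), with $\ell_j=L/\mu$, to the hyperplane $x+\sum_j\xi_j=0$. Equal weights make it positive definite, so Theorem 4.4 applies.

Fix $\rho<1$. Shifting a $\rho$-balanced path by one call, relabelling cyclically and multiplying by $\rho^{2/m}$ gives another such path. After averaging the $m$ shifts, we may assume that the weights before each call are proportional to $\rho^{1-2j/m}$, $j=0,\dots,m-1$, with the smallest about to be raised.

The form $\mathcal Q-R_k$ is strictly convex in $\xi$. Apply Lagrange duality at $x=1$. It shows that the form is nonnegative on the hyperplane if and only if it is nonnegative everywhere for some $w_0$. Setting $\xi=0$ shows that $w_0>0$. By Lemma 5.1, admissibility is equivalent to

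$$\Omega_\rho(t)+\sum_{j=1}^{m-1}\omega(t\rho^{1-2j/m})\le\mu/L\quad\text{for some }t>0.$$

The exponents are symmetric about zero, so the left side is an increasing function of $t+1/t$. Its minimum is the left side of (5.5), which decreases strictly from $\infty$ to $0$ on $(0,1)$. ∎

As $L/\mu\to\infty$, the optimal number of passes per unit of logarithmic accuracy is asymptotic to

$$\sqrt{\frac L\mu\Big(1+\frac{(m-1)(m-2)}{12m}\Big)}.$$

For full-gradient methods the optimum is asymptotic to $\sqrt{mL/\mu}$ [10, 25]. Cyclic incremental access thus gains a factor that tends to $2\sqrt3$ as $m\to\infty$.

## 6. Conclusion

For every prescribed order of gradient and proximal calls, the minimax distance to the solution is given by the program (2.6). Prediction-correction with a moving metric, together with the two mirror-image extrapolations (3.2), approaches this value, so no other deterministic use of the same calls can improve on it. For the saddle-point problem (1.1), the symmetric order is strictly faster than the one-sided orders exactly in the region (5.4).

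The lower bound concerns distances, high dimension, and an order fixed in advance. Randomized methods, adaptively chosen orders and objective-gap criteria are not covered.
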